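# SUPER-REPLICATION OF VOLATILITY DERIVATIVES ON ILLIQUID MARKETS — A SPECTRAL FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the high-frequency limit of semistatic super-replication prices for bounded continuous claims on the price path and on arbitrary continuous statistics of a fixed number of consecutive returns. The market has one stock with volatility bounds and a convex superlinear trading cost which is asymptotically quadratic for small trades. Vanilla options are liquid, and their quotes confine the terminal price to a compact interval. The limit is a martingale transport problem, penalized by the least mean square pricing error of a stationary sequence of returns.

For swaps on linear combinations of realized autocovariances we solve this problem in closed form as the volatility bounds are removed. Up to a sharp critical notional, the price is that of the log contract times a logarithmic integral of Szegő type. Beyond that notional it diverges. The corresponding penalty is an entropy of the spectral density of returns.

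2020 *Mathematics Subject Classification*: Primary 91G20; Secondary 60F17, 60G10, 60G42.

*Key words and phrases*: super-replication, illiquid market, variance swap, scaling limit, spectral factorization.

## 1. Introduction

The best known semistatic hedge is the one for the variance swap. As Neuberger [19] observed, a log contract held to maturity and a stock position rebalanced at every date reproduce the realized variance, provided that individual returns are small. A model-independent theory of volatility derivatives has grown from this observation; see Davis, Obłój and Raval [8], Hobson and Klimmek [15], and Cox and Wang [7]. It assumes that the stock is traded at no cost.

For an illiquid stock, Rygiel [21] gave the pricing-hedging duality with liquid options and volatility bounds. Related dualities are due to Cheridito, Kupper and Tangpi [6] and to Bayraktar, Deng, Huang and Norgilas [4]. In these results the number of trading dates is fixed. Limits as this number grows were found by Kusuoka [18], Dolinsky and Soner [9], Bank, Dolinsky and Gökay [2], and Bank and Dolinsky [1]. They involve no static options and concern continuous functions of the price path, which realized variance is not.

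We ask what becomes of the theory of volatility derivatives in the market of [21]. Without costs, the product of a return with an earlier return is, to leading order, a trading gain. Realized autocovariances are then worth nothing, and all the kernel estimators of variance in [3] have the same price. With costs each estimator has its own price, and the limit must keep track of the serial dependence of returns.

Theorem 1.4 identifies this limit for every continuous statistic of a fixed number of consecutive returns. Theorems 1.5 and 1.6 compute it for quadratic statistics when the volatility bounds are wide. The hypotheses on the market are listed below.

Section 2 treats discrete models and shows how to calibrate them exactly at a small cost. Section 3 studies stationary sequences of returns and contains the spectral computation. The main results are proved in Section 4.

Let $N$ be the number of periods and $h=N^{-1/2}$. Fix $0\le\underline\sigma<\overline\sigma<\infty$ and put $K=\{x\in\mathbb R:\underline\sigma\le|x|\le\overline\sigma\}$. The following instruments are traded.

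- Cash, with zero interest.
- A stock with price $S_n=\exp(X_1+\dots+X_n)$, $S_0=1$. Every sequence of log-returns $X_n\in hK$ is possible.
- Options with continuous payoffs $\varphi_i(S_N)$, $i\in I$, which can be bought or sold at time $0$ at price zero. They do not depend on $N$.

Let $\mathcal N$ be the set of laws on $(0,\infty)$ under which every $\varphi_i$ has mean zero. A trade of $\beta$ worth of stock costs $g(\beta)$. We assume throughout:

**(A)** The set $\mathcal N$ is nonempty and does not contain $\delta_1$. All its members have mean $1$ and are supported by a fixed interval $[e^{-\ell},e^{\ell}]$.

**(B)** The function $g:\mathbb R\to[0,\infty)$ is convex, $g(\beta)/\beta^2\to\Lambda\in(0,\infty)$ as $\beta\to0$, and $g(\beta)/|\beta|\to\infty$ as $|\beta|\to\infty$.

Condition (A) holds if calls of all strikes are priced by a nondegenerate law with mean $1$ and compact support in $(0,\infty)$. It also allows finitely many strikes.

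A strategy consists of positions $\delta_i$ in finitely many options and Borel stock holdings $\gamma_{n+1}=\gamma_{n+1}(X_1,\dots,X_n)$, with $\gamma_0=0$. Put $\beta_n=(\gamma_{n+1}-\gamma_n)S_n$. From the capital $y$ the strategy produces
$$V_N=y+\sum_i\delta_i\varphi_i(S_N)+\sum_{n=0}^{N-1}\big[\gamma_{n+1}(S_{n+1}-S_n)-g(\beta_n)\big].$$

**Definition 1.1.** The *super-replication price* $p_N(\Phi)$ of $\Phi:(hK)^N\to\mathbb R$ is the infimum of those $y$ for which some strategy gives $V_N\ge\Phi$ on all of $(hK)^N$.

Fix $m\ge0$ and a continuous function $\chi:K^{m+1}\to\mathbb R^d$. The associated *realized statistic* is
$$R_n=\frac1N\sum_{j=m+1}^{n}\chi\Big(\frac{X_j}{h},\dots,\frac{X_{j-m}}{h}\Big).$$
Realized variance, autocovariances, semivariances and bipower variation are of this form. We write $S^N$ and $R^N$ for the paths on $[0,1]$ which interpolate $S_n$ and $R_n$ linearly between the times $n/N$.

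**Definition 1.2.** A *stationary model* is a strictly stationary sequence $(x_n,a_n)_{n\in\mathbb Z}$ in $K\times\mathbb R$, with $\mathbb Ea_0^2<\infty$, such that
$$\xi_n:=x_n+a_n-a_{n-1}$$
are martingale differences for the filtration of $(x_n,a_n)$. Its *characteristics* are $w=\mathbb E\xi_0^2$ and $r=\mathbb E\chi(x_0,\dots,x_{-m})$. Its *cost* is $\mathbb Ea_0^2/(4\Lambda)$. We denote by $J(w,r)\in[0,\infty]$ the infimum of the costs of stationary models with characteristics $(w,r)$.

This decomposition of a stationary sequence is that of Gordin [12] and of Beveridge and Nelson [5]. Up to sign, $a_n$ is the pricing error of Hasbrouck [14].

**Definition 1.3.** A *limit model* is a filtered probability space, satisfying the usual conditions, with a continuous martingale $(M_t)_{t\in[0,1]}$ and predictable processes $w\ge0$ and $r$. We require that $M_0=1$, that $M_1$ have law in $\mathcal N$, that $\langle\log M\rangle_t=\int_0^tw_s\,ds$, and that $r$ be bounded. We put $R_t=\int_0^tr_s\,ds$.

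**Theorem 1.4.** *Assume* (A) *and* (B). *For every bounded continuous function $F$ on $C([0,1];(0,\infty)\times\mathbb R^d)$,*
$$\lim_{N\to\infty}p_N\big(F(S^N,R^N)\big)=\max\ \mathbb E\Big[F(M,R)-\int_0^1J(w_t,r_t)\,dt\Big].\tag{1}$$
*The maximum is taken over all limit models and is finite.*

If $F$ does not depend on $R$, the penalty reduces to that of [2], and (1) is a semimartingale transport problem in the sense of Tan and Touzi [23]; see (7) below.

For the remaining results, let $R_N$ be the vector of realized autocovariances,
$$R_N=\Big(\sum_{j=m+1}^NX_jX_{j-k}\Big)_{k=0,\dots,m}.$$
For $q\in\mathbb R^{m+1}$ the payoff $q\cdot R_N$ is bounded uniformly in $N$, so $P(q):=\lim_Np_N(q\cdot R_N)$ exists. Put
$$q(\theta)=\sum_{k=0}^mq_k\cos k\theta,\qquad D(\theta)=4\Lambda|1-e^{i\theta}|^2,\qquad\mathcal Q=\{q:\max Dq<1\}.$$
Write $\int_{\mathbb T}$ for the mean over $\theta\in[-\pi,\pi]$. If $\max Dq\le1$, define the finite number
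$$c(q)=-\int_{\mathbb T}\frac{\log(1-Dq)}{D}.\tag{2}$$

For $q\in\mathcal Q$, the Fejér–Riesz theorem [13] gives a unique real polynomial $A$ of degree at most $m+1$, without zeros in the closed unit disc, such that
$$|A(e^{i\theta})|^2=1-D(\theta)q(\theta),\qquad A(1)=1.\tag{3}$$
We write $1/A(z)=\sum_j\psi_jz^j$ and $\|\psi\|=\sum_j|\psi_j|$.

**Theorem 1.5.** *Assume* (A) *and* (B). *Suppose that the price of the log contract, $v=-2\int\log s\,\nu(ds)$, is the same for all $\nu\in\mathcal N$.*

(i) *If $\max Dq\le1$, then $P(q)\le c(q)v$. If also $\underline\sigma=0$, then*
$$\lim_{\overline\sigma\to\infty}P(q)=c(q)\,v.$$

(ii) *If $q\in\mathcal Q$, $\underline\sigma=0$, and some limit model has $\sqrt{w}\le\overline\sigma/\|\psi\|$, then $P(q)=c(q)v$.*

(iii) *If $\max Dq>1$ and $\underline\sigma=0$, then $\liminf_{\overline\sigma\to\infty}P(q)/\overline\sigma^2>0$.*

As $\Lambda\to0$ we have $c(q)\to q_0$, which is Neuberger's formula. For $\Lambda>0$ the market has a finite capacity, which depends on the frequencies that the contract rewards. For example, the price of $\lambda\sum X_jX_{j-1}$ stays bounded as the volatility bounds are removed exactly when $-1/(16\Lambda)\le\lambda\le1/(2\Lambda)$. For $q\in\mathcal Q$, an explicit hedge is given in Proposition 4.1.

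Let $\mathcal T$ be the set of $r\in\mathbb R^{m+1}$ for which the matrix $(r_{|i-j|})_{i,j=0}^m$ is positive definite. For $w>0$ and $r\in\mathcal T$ put
$$H(w,r)=\inf_f\int_{\mathbb T}\frac{f-w-w\log(f/w)}{D}.\tag{4}$$
The infimum is over positive continuous even functions $f$ with $\int_{\mathbb T}f\cos k\theta=r_k$ for $k=0,\dots,m$.

**Theorem 1.6.** *Let $w>0$ and $r\in\mathcal T$.*

(i) *We have $J(w,r)\ge H(w,r)=\max_{q\in\mathcal Q}\,[q\cdot r-c(q)w]$. Equality holds if $\underline\sigma=0$ and $\overline\sigma$ is large enough, depending on $(w,r)$.*

(ii) *Under the assumptions of Theorem 1.5, with $\underline\sigma=0$,*
$$\lim_{\overline\sigma\to\infty}\ \lim_{N\to\infty}\ \sup_{q\in\mathbb R^{m+1}}\big[q\cdot r-p_N(q\cdot R_N)\big]=H(v,r).$$

The supremum in (ii) is the largest riskless profit available when the autocovariances are themselves quoted at the prices $r$. The integral in (4) is, up to a constant factor, the one in the Richter–Sundberg formula [20] for the local Dirichlet integral of an outer function. Moment problems of the type (4) were studied by Georgiou and Lindquist [11].

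Formula (2) also tells us how a variance contract should be written.

**Corollary 1.7.** *Let $\lambda>0$ and $k=m+1$, and consider all $q$ with $q_0=\lambda$. If $16\Lambda\lambda>k$, each of them has $\max Dq>1$. If $16\Lambda\lambda<k$, the minimum of $c$ over those in $\mathcal Q$ is*
$$\frac{2\lambda}{1+\sqrt{1-16\Lambda\lambda/k}}.$$
*It is attained only at $q_j=2\lambda(1-j/k)$, $j=1,\dots,m$.*

Up to end effects, the minimizer pays $\lambda$ times the realized variance of $k$-period returns, averaged over the $k$ possible starting dates. This is the subsampled estimator of Zhang, Mykland and Aït-Sahalia [24].

## 2. Discrete models

The letter $C$ denotes constants which do not depend on $N$ or on the approximation parameters $\eta,\delta$ used below.

Let $G(\alpha)=\sup_\beta[\alpha\beta-g(\beta)]$. By (B), $G$ is finite, convex and nonnegative. Moreover, $G(\alpha)/\alpha^2\to1/(4\Lambda)$ as $\alpha\to0$. For the lower estimate take $\beta=\alpha/(2\Lambda)$. For the upper one, note that by convexity only $\beta$ in a prescribed neighbourhood of zero matter once $\alpha$ is small. Hence $G$ is monotone on each half-line, and
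$$G(e^y-1)\sim\frac{y^2}{4\Lambda}\ \ (y\to0),\qquad \frac{y^2}{C}\le G(e^y-1)\le Cy^2\ \text{ on bounded sets.}\tag{5}$$

A *discrete model* is a filtered probability space with adapted returns $X_n\in hK$ and a positive martingale $(M_n)$ with $M_0=1$. It is *admissible* if $M_N=S_N$ and this variable has law in $\mathcal N$. Its *penalty* is
$$\Pi=\sum_{n=0}^{N-1}G(\alpha_n),\qquad\alpha_n=M_n/S_n-1.$$

The next result is the duality of [21]. We need it for signed payoffs and arbitrary filtrations, and we include a short proof which avoids discretization.

**Theorem 2.1.** *If $\Phi$ is continuous, then $p_N(\Phi)=\sup\mathbb E[\Phi-\Pi]$, the supremum being over admissible discrete models.*

*Proof.* In an admissible model, summation by parts gives
$$\sum_n\gamma_{n+1}(S_{n+1}-S_n)=\sum_n\beta_n\Big(\frac{S_N}{S_n}-1\Big)=\sum_n\beta_n\alpha_n+\sum_n\gamma_{n+1}(M_{n+1}-M_n).$$
So $V_N\ge\Phi$ implies
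$$\Phi\le y+\sum_i\delta_i\varphi_i(S_N)+\Pi+\sum_n\gamma_{n+1}(M_{n+1}-M_n).$$
The last sum is the terminal value of a martingale transform and is bounded below. It therefore has mean zero [16], and $y\ge\mathbb E[\Phi-\Pi]$.

Conversely, restrict attention to trades $\beta_n$ which are continuous functions of $(X_1,\dots,X_n)$. The expression
$$\mathbb E_{\mathbb P}\Big[\Phi-\sum_i\delta_i\varphi_i(S_N)-\sum_n\big(\beta_n(S_N/S_n-1)-g(\beta_n)\big)\Big]$$
is convex in $(\beta,\delta)$. It is affine and continuous in $\mathbb P$ on the compact set of laws on $(hK)^N$. By the minimax theorem [10], $p_N(\Phi)$ is at most its $\sup_{\mathbb P}\inf_{\beta,\delta}$.

The infimum over $\delta$ is $-\infty$ unless $S_N$ has law in $\mathcal N$. In that case put $M_n=\mathbb E_{\mathbb P}[S_N\mid X_1,\dots,X_n]$. The function $\beta\mapsto\beta\alpha_n-g(\beta)$ has a bounded Borel maximizer, which is an almost sure limit of uniformly bounded continuous functions. Thus the infimum equals $\mathbb E_{\mathbb P}[\Phi-\Pi]$. ∎

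Fix an integer $L_0\ge\max\{1/\overline\sigma,\ (\overline\sigma+\underline\sigma)/(\overline\sigma-\underline\sigma)\}$.

**Lemma 2.2.** *If $L\ge L_0$ and $|y|\le L\overline\sigma$, then $y=x_1+\dots+x_L$, where the $x_j\in K$ are Borel functions of $y$ and $|x_j+\dots+x_L|\le\max(|y|,\overline\sigma)$ for all $j$.*

*Proof.* The sums of $i$ terms from $[\underline\sigma,\overline\sigma]$ and $L-i$ terms from $[-\overline\sigma,-\underline\sigma]$ fill an interval of length $L(\overline\sigma-\underline\sigma)$. Increasing $i$ by one shifts this interval by $\overline\sigma+\underline\sigma$. So these intervals cover $[-L\overline\sigma,L\overline\sigma]$, and on each of them the terms can be taken affine in $y$. Order the terms so that each has the sign of the remaining sum, whenever that sum is not zero. ∎

All prescribed price movements below are carried out by Lemma 2.2. The next lemma lets us match infinitely many option quotes exactly.

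**Lemma 2.3.** *Let $\eta\in(0,1]$, $\mu\in\mathcal N$, and let $N$ be large, depending on $\eta$. Suppose that a discrete model is given up to a date $n_1$ with $\eta N\le N-n_1\le2\eta N$. Assume that $S_{n_1}=M_{n_1}$ and that the law $\nu$ of this variable precedes $\mu$ in convex order. Put $\Delta=\operatorname{Var}\mu-\operatorname{Var}\nu$. Then the model has an admissible continuation in which $S_N$ has law $\mu$ and*
$$\mathbb E\sum_{n\ge n_1}G(\alpha_n)\le C\Big(\eta+\frac{\sqrt\Delta}{\eta}\Big),\qquad\mathbb E\max_{n\ge n_1}\Big|\log\frac{S_n}{S_{n_1}}\Big|\le C(\sqrt\Delta+h).$$

*Proof.* By Strassen's theorem [22] there is a martingale kernel from $\nu$ to $\mu$. Sample it using the terminal value of an independent Brownian motion, and take conditional expectations. This gives a continuous martingale $\hat M$ on an auxiliary time interval $[0,1]$. It starts at $M_{n_1}$, has terminal law $\mu$, and stays in $[e^{-\ell},e^\ell]$.

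A *move of level $j$* occupies $2^jL_0$ dates. At its first date we run $\hat M$ until $\log\hat M$ has changed by $\pm2^jh$ or the auxiliary time has run out, and we set $M$ equal to the value reached. During the move, $S$ is brought to this value. If $z$ is the change of $\log M$, then $|\log(M/S)|\le\max(|z|,\overline\sigma h)$ throughout the move.

Put $b=4e^{4\ell}$. Let $j_0\ge0$ be the least integer with $2L_0b\,2^{-j_0}\le\eta/2$, and let $j_1$ be the least integer with $2^{j_1}h>2\ell$. For $j=j_0,\dots,j_1$ in turn, we make $\lceil bN4^{-j}\rceil$ moves of level $j$. This takes at most $\eta N/2+C\sqrt N$ dates. The first move of level $j_1$ exhausts the auxiliary time, so afterwards $S=M$ has law $\mu$. We fill the remaining dates, of which there are at least $L_0$, with returns summing to zero.

Let $Z_j$ be the sum of $z^2$ over the moves of level $j$. Martingale increments are orthogonal, so $\mathbb EZ_j\le e^{2\ell}\Delta$, and the conditional mean of $Z_j$ at the start of level $j$ is at most $e^{4\ell}$. If auxiliary time remains at the end of level $j$, then $Z_j\ge b$. This has conditional probability at most $1/4$. Consequently
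$$\mathbb EZ_j\le C\min(\Delta,4^{j_0-j}).$$
By (5), the expected penalty is at most
$$C(N-n_1)h^2+C\sum_j2^j\,\mathbb EZ_j\le C\eta+C2^{j_0}\sqrt\Delta,$$
and $2^{j_0}\le C/\eta$. The second estimate follows from Doob's inequality for $\hat M$. ∎

Taking $n_1=0$ and $\eta=1$, we see that for all large $N$ there are admissible models with $\mathbb E\Pi\le C$.

## 3. Stationary models

Since the stock has bounded speed, a large martingale increment opens a gap which takes a long time to close. A quadratic penalty therefore controls third moments.

**Lemma 3.1.** *Let $a_n=a_{n-1}+\xi_n-x_n$ for $n=1,\dots,N$, where $a$ is adapted and square integrable, the $\xi_n$ are martingale differences, and $|x_n|\le s$. If $a_0$ and $a_N$ have the same law, then*
$$\sum_{n=1}^N\mathbb E|\xi_n|^3\le32s\sum_{n=1}^N\mathbb E(|a_n|+s)^2.$$

*Proof.* Define $f$ by $f(0)=f'(0)=0$ and $f''(y)=\min(|y|,\kappa)$. For any $a$ and $\xi$, the inequality $|a+t\xi|\ge|\xi|/8$ holds on a subset of $[0,1/2]$ of measure at least $1/4$. Hence
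$$f(a+\xi)-f(a)-f'(a)\xi=\xi^2\int_0^1(1-t)f''(a+t\xi)\,dt\ge\tfrac1{64}\,\xi^2\min(|\xi|,\kappa).$$
Since $|f'(y)|\le y^2/2$, we also have
$$f(a_{n-1}+\xi_n)=f(a_n+x_n)\le f(a_n)+\tfrac s2(|a_n|+s)^2.$$
The terms $f(a_n)$ and $f'(a_{n-1})\xi_n$ are integrable, because $|f'(y)|\le\kappa|y|$. Take expectations, sum over $n$, and let $\kappa\to\infty$. ∎

**Lemma 3.2.** *The function $J$ is convex and lower semicontinuous, and the infimum defining it is attained when finite. We have $w^2\le C(1+J(w,r))$. There is a bounded continuous function $r^\circ$ on $[0,\infty)$ with $J(w,r^\circ(w))\le C(1+w^2)$.*

*Proof.* A mixture of laws of stationary models is again such a law, which gives convexity. Laws with bounded cost are tight, and by Lemma 3.1 they have bounded $\mathbb E|\xi_0|^3$. Thus the martingale property and the characteristics pass to weak limits, while the cost is lower semicontinuous. This proves the first assertion.

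Squaring $x_0+a_0=\xi_0+a_{-1}$ and taking expectations gives
$$w=\mathbb Ex_0^2+2\,\mathbb Ex_0a_0.\tag{6}$$
The second assertion follows by the Cauchy–Schwarz inequality.

For the third we use Kusuoka's construction [18]. Take $\sigma\in K$ with $\sigma>0$, and put $\rho=(w-\sigma^2)/(2\sigma)\ge-\sigma/2$. Let $(\epsilon_n)$ be the symmetric stationary Markov chain on $\{-1,1\}$ with
$$\mathbb E[\epsilon_n\mid\epsilon_{n-1}]=\frac{\rho}{\sigma+\rho}\,\epsilon_{n-1}.$$
Then $x_n=\sigma\epsilon_n$, $a_n=\rho\epsilon_n$ is a stationary model with $\mathbb E\xi_0^2=w$ and cost $(w-\sigma^2)^2/(16\Lambda\sigma^2)$. We call it the *two-point model*, and let $r^\circ(w)$ be its second characteristic. ∎

Identity (6) and the two-point model also give
$$\inf_rJ(w,r)=\inf_{\sigma\in K,\ \sigma>0}\frac{(w-\sigma^2)^2}{16\Lambda\sigma^2}.\tag{7}$$
This is the penalty found in [2].

We next turn stationary models into bounded pieces of discrete models.

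**Lemma 3.3.** *Given finitely many stationary models and $\delta>0$, there is an integer $T\ge L_0$ with the following property. Take one of the models, with characteristics $(w,r)$ and cost $J_0$, and let $N$ be large. From any date at which $S=M$, a discrete model can be continued by a* cycle *of $T$ dates, driven by an independent copy of the stationary model, at whose end $S=M$ again. Moreover:*

(a) *The cycle multiplies $M$ by $1+h\zeta$, where $\mathbb E\zeta=0$ and $|\mathbb E\zeta^2/T-w|\le\delta$. Within it, $\log S$ and $\log M$ vary by $O(h)$.*

(b) *The increment of $R$ differs by at most $\delta Th^2$ from $h^2\bar\chi$, where $\mathbb E\bar\chi=Tr$.*

(c) *The expected penalty of the cycle is at most $Th^2(J_0+\delta)$.*

*Here $\zeta$ and $\bar\chi$ are bounded functions of the driving copy which do not depend on $N$.*

*Proof.* Let $\bar a_n$ be the projection of $a_n$ onto $[-\kappa,\kappa]$, and put $e=\mathbb E\bar a_0$. Take integers $L_1\ge\max\{L_0,(\kappa+1)/\overline\sigma\}$ and $L>m$. Put
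$$T=L+2L_1,\qquad\zeta=x_1+\dots+x_L+\bar a_L-e.$$
This variable is bounded. It is centred because $\mathbb Ex_0=\mathbb E\xi_0=0$. Let $(\mathcal H_j)$ be the filtration of the stationary model, and let $M_*$ be the initial value of $M$.

During the first $L_1$ dates we keep $M$ fixed and change $\log S$ by $-he$. At the $j$th of the next $L$ dates we reveal $\mathcal H_j$, use the return $hx_j$, and set
$$M=M_*\big(1+h\,\mathbb E[\zeta\mid\mathcal H_j]\big).$$
Since $\mathbb E[x_{j+1}+\dots+x_L+a_L\mid\mathcal H_j]=a_j$, at that date
$$\log(M/S)=ha_j'+O(h^2),\qquad a_j':=a_j-\mathbb E[a_L-\bar a_L\mid\mathcal H_j].$$
Here $|a_j'|\le L\overline\sigma+\kappa$ and $a_L'=\bar a_L$. We can therefore use the last $L_1$ dates to bring $S$ to $M$.

We have $\|a_j'-a_j\|_2\le\|a_0-\bar a_0\|_2$ for all $j$ and $L$. Choose $\kappa$ so large that $\mathbb E(a_j')^2/(4\Lambda)\le J_0+\delta/2$, and then fix $L_1$. For large $N$, the $2L_1$ outer dates carry a penalty of at most $h^2$ times a constant independent of $L$. By (5), assertion (c) holds for $L$ large and then $N$ large.

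The $L^2$ norm of $\zeta-(\xi_1+\dots+\xi_L)$ is bounded independently of $L$. This gives (a) for large $L$. Finally, (b) holds for large $L$ with
$$\bar\chi=\frac{T}{L-m}\sum_{j=m+1}^L\chi(x_j,\dots,x_{j-m}),$$
because $\chi$ is bounded. ∎

We now specialize to autocovariances, so that $r_k=\mathbb Ex_0x_{-k}$. Fix $q\in\mathcal Q$, write $c=c(q)$, and let $A$ be given by (3). The computation which follows is a completion of squares, as in linear-quadratic control.

Write $\log A(z)=\sum_kl_kz^k$. The $l_k$ are real, decay geometrically and sum to zero. So $-\log|A|^2=\sum_kl_k|1-z^k|^2$ for $z=e^{i\theta}$. Since $\int_{\mathbb T}|1-z^k|^2/|1-z|^2=k$, we obtain
$$4\Lambda c=\sum_kkl_k=A'(1).\tag{8}$$
We can therefore define real polynomials $B=\sum B_jz^j$ and $U=\sum U_jz^j$ by
$$A=1-2\Lambda(1-z)B,\qquad B=2c-(1-z)U.$$
Note that $\deg B\le m$ and $B(1)=2c$.

Substituting in (3), we find $q(\theta)=\operatorname{Re}\big(B/(1-\bar z)\big)-\Lambda|B|^2$. On the circle, $\operatorname{Re}\,(1-\bar z)^{-1}=1/2$ and $(1-z)/(1-\bar z)=-z$. Hence
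$$q(\theta)=c+\operatorname{Re}\big(zU(z)\big)-\Lambda|B(z)|^2,\qquad z=e^{i\theta}.\tag{9}$$
For a sequence $(x_n)$ put
$$u_n=\sum_jU_jx_{n-j},\qquad b_n=-\sum_jB_jx_{n-j}=u_n-u_{n-1}-2cx_n.\tag{10}$$

**Lemma 3.4.** *For $q\in\mathcal Q$ and all $(w,r)$ we have $q\cdot r-J(w,r)\le c(q)w$. Equality holds at $r=w\nabla c(q)$ if $\underline\sigma=0$ and $\sqrt w\,\|\psi\|\le\overline\sigma$.*

*Proof.* Take a stationary model with characteristics $(w,r)$. Integrating (9) against the spectral measure of $(x_n)$ gives
$$q\cdot r=\mathbb E[cx_0^2+u_{-1}x_0-\Lambda b_0^2].$$
By stationarity and the martingale property,
$$\mathbb E(u_0-u_{-1})a_0=\mathbb Eu_{-1}(a_{-1}-a_0)=\mathbb Eu_{-1}x_0.$$
With (6) and (10), this shows that $cw+\mathbb Eb_0a_0=\mathbb E[cx_0^2+u_{-1}x_0]$. Thus
$$q\cdot r-\frac{\mathbb Ea_0^2}{4\Lambda}=cw-\frac{\mathbb E(a_0-2\Lambda b_0)^2}{4\Lambda},\tag{11}$$
which proves the inequality.

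For the equality, let $\xi_n=\pm\sqrt w$ be independent and symmetric. Put $x_n=\sum_j\psi_j\xi_{n-j}$ and $a_n=2\Lambda b_n$. Then $|x_n|\le\overline\sigma$. The sequence $x_n+a_n-a_{n-1}$ is obtained from $x$ by the filter $1-2\Lambda(1-z)B=A$, so it equals $\xi_n$. This is therefore a stationary model, and the last term of (11) vanishes. The spectral density of $x$ is $w/(1-Dq)$, so
$$r_k=w\int_{\mathbb T}\frac{\cos k\theta}{1-Dq}=w\,\frac{\partial c}{\partial q_k}(q).\qquad∎$$

## 4. Proof of the main results

### Proof of Theorem 1.4: the lower bound

Fix a limit model with $\mathbb E\int_0^1J(w_t,r_t)\,dt<\infty$. By Lemma 3.2, $\mathbb E\int_0^1w_t^2\,dt<\infty$. Let $\mu$ be the law of $M_1$, and let $[s_-,s_+]$ be the convex hull of its support. By (A), $s_-<1<s_+$. For $\varepsilon\in(0,1)$ put
$$I_\varepsilon=\varepsilon+(1-\varepsilon)[s_-,s_+]\subset(s_-,s_+).$$

*Step 1: room for the calibration.* Let $\eta$ be small and $\varepsilon=\eta^4$. For $t\le1-\eta$ write $\tau=t/(1-\eta)$ and
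$$M_t'=\varepsilon+(1-\varepsilon)M_\tau\in I_\varepsilon.$$
The density of $\langle\log M'\rangle$ is $w_t'=\kappa_tw_\tau/(1-\eta)$, where $1-C\varepsilon\le\kappa_t\le1$. Hence $w_t'=(1-\eta)w_\tau+\eta w_t''$ with $0\le w_t''\le3w_\tau$.

Put $r_t'=(1-\eta)r_\tau+\eta\,r^\circ(w_t'')$ and $R'=\int r'\,dt$. Lemma 3.2 gives
$$\mathbb E\int_0^{1-\eta}J(w_t',r_t')\,dt\le\mathbb E\int_0^1J(w_t,r_t)\,dt+C\eta.\tag{12}$$
Extend $(M',R')$ as a constant after time $1-\eta$. It then converges uniformly to $(M,R)$ as $\eta\to0$.

*Step 2: piecewise constant characteristics.* On an extension of the space there is a Brownian motion $W$ with $dM'=M'\sqrt{w'}\,dW$. Let $\delta>0$. Approximate $(w',r',J(w',r'))$ within $\delta$ in $L^1(dt\otimes\mathbb P)$ by a predictable process $(\tilde w,\tilde r,J(\tilde w,\tilde r))$ which takes finitely many finite values and is constant on the intervals $(t_i,t_{i+1}]$ of a deterministic partition of $[0,1-\eta]$. To do so, first approximate the process using finitely many of its own values. Then approximate the level sets by finite unions of predictable rectangles.

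For each value of $(\tilde w,\tilde r)$ choose a stationary model of least cost, and apply Lemma 3.3. Let $\bar w$ be obtained from $\tilde w$ by replacing each value with the corresponding $\mathbb E\zeta^2/T$. Let $\bar M$ be the stochastic exponential of $\int\sqrt{\bar w}\,dW$, and put $\tilde R=\int\tilde r\,dt$. As $\delta\to0$, the pair $(\bar M,\tilde R)$ converges to $(M',R')$ uniformly on $[0,1-\eta]$, in probability.

*Step 3: the discrete model.* For the $i$th interval we run $\lfloor N(t_{i+1}-t_i)/T\rfloor$ independent cycles of the type selected at $t_i$. By Donsker's theorem and Skorokhod's representation, for each type the driving copies can be coupled with a Brownian path so that the partial sums of $h\zeta$ approach $\sqrt{\bar w}$ times that path, uniformly in probability. We realize this coupling as a function of the type, the increments of $W$ on $[t_i,t_{i+1}]$, and a new independent uniform variable.

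Let $\mathcal G_i$ be generated by the continuous-time information at $t_i$ and the earlier uniform variables. Given $\mathcal G_i$, the driving copies of the $i$th interval are independent and have the required law. During that interval, the discrete filtration consists of $\mathcal G_i$ and what the cycles have revealed so far. At its last date we enlarge it to $\mathcal G_{i+1}$. The discrete process $(M_n)$ is then a martingale.

This defines a discrete model up to a date $n_1\le(1-\eta)N$, with $n_1=(1-\eta)N-O(1)$. Let $N\to\infty$ and use Lemma 3.3.

- By (a), the expansion of $\log(1+h\zeta)$ and the law of large numbers, $S^N-\bar M\to0$ uniformly on $[0,n_1/N]$, in probability.
- By (b), $|R^N-\tilde R|\le\delta+o(1)$ in the same sense.
- By (c), the expected penalty exceeds the left side of (12) by at most $2\delta$.

We make one modification. Once $M_n\notin I_{\varepsilon/2}$ at the end of a cycle, we freeze $M_n$ and replace each later cycle by $T$ returns summing to zero. Then $S_{n_1}=M_{n_1}\in I_{\varepsilon/3}$ for large $N$. Since $M'$ stays in $I_\varepsilon$, the modification affects an event whose probability tends to zero as $N\to\infty$ and then $\delta\to0$. On that event it adds at most $C$ to the penalty.

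*Step 4: calibration.* Let $\nu$ be the law of $S_{n_1}$. It has mean $1$. For $k\in(s_-,s_+)$,
$$\mathbb E(k-M'_{1-\eta})^+\le(1-\varepsilon)\int(k-s)^+\mu(ds)+\varepsilon(k-1)^+<\int(k-s)^+\mu(ds).$$
The gap is bounded away from zero on the compact interval $I_{\varepsilon/3}$. So for small $\delta$ and large $N$,
$$\int(k-s)^+\nu(ds)\le\int(k-s)^+\mu(ds)$$
for all $k\in I_{\varepsilon/3}$. For other $k$ the left side equals $(k-1)^+$, and the inequality is Jensen's. Thus $\nu$ precedes $\mu$ in convex order. We may also assume that $\operatorname{Var}\mu-\operatorname{Var}\nu\le C\varepsilon=C\eta^4$.

Lemma 2.3 now gives an admissible model. For $\delta$ small in terms of $\eta$, and $N$ large, it satisfies
$$\mathbb E\Pi\le\mathbb E\int_0^1J(w_t,r_t)\,dt+C\eta.$$
After $n_1$ the statistic changes by at most $C\eta$, and the change of the price is controlled by Lemma 2.3. Hence $(S^N,R^N)\to(M,R)$ uniformly in probability when $N\to\infty$, $\delta\to0$ and $\eta\to0$, in this order. By Theorem 2.1,
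$$\liminf_Np_N\big(F(S^N,R^N)\big)\ge\mathbb E\Big[F(M,R)-\int_0^1J(w_t,r_t)\,dt\Big].$$

### Proof of Theorem 1.4: the upper bound

Pass to a subsequence which realizes the upper limit of the prices. Choose admissible models which are optimal in Theorem 2.1 up to $1/N$. Since $F$ is bounded, the observation after Lemma 2.3 shows that $\mathbb E\Pi\le C$.

*Step 1: estimates.* Let $Y_n=\log M_n\in[-\ell,\ell]$, and let $Z_n$ be the projection of $\log S_n$ onto $[-\ell-1,\ell+1]$. Put
$$x_n=X_n/h,\qquad a_n=(Y_n-Z_n)/h,\qquad\xi_n=(Y_n-Y_{n-1})/h.$$
Then $a_0=a_N=0$. By the monotonicity of $G$ and (5),
$$G(\alpha_n)\ge G(e^{ha_n}-1)\ge h^2a_n^2/C.\tag{13}$$

If $Z_n\ne\log S_n$, then $|ha_n|\ge1$. So the identity $\xi_n=x_n+a_n-a_{n-1}$ holds outside a set of at most $C\Pi$ *exceptional* dates. At those dates it fails by at most $2\overline\sigma$.

Apply Lemma 3.1 to the sequence $(M_n-e^{Z_n})/h$, with martingale differences $(M_n-M_{n-1})/h$. These are comparable in absolute value with $a_n$ and $\xi_n$, respectively. By (13),
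$$\mathbb E\Theta_N\le C,\qquad\text{where }\ \Theta_N:=h^2\sum_n|\xi_n|^3.\tag{14}$$

*Step 2: tightness.* Let $M_t^N=M_{\lfloor Nt\rfloor}$ and $\Gamma_t^N=h^2\sum_{n\le Nt}\xi_n^2$. Hölder's inequality gives
$$\Gamma_t^N-\Gamma_s^N\le\Theta_N^{2/3}(t-s+h^2)^{1/3}.$$
We also have $\max_n|h\xi_n|^3\le h\Theta_N$. The increments of the quadratic variation of $M^N$ are at most $C$ times those of $\Gamma^N$. By (14) and Aldous's criterion, $(M^N,\Gamma^N)$ is tight, with continuous limits. The paths $R^N$ are uniformly Lipschitz.

Next, $\max_n|ha_n|\to0$ in probability. Indeed, suppose that $|ha_n|>3\epsilon$. During the next $\lfloor\epsilon/(\overline\sigma h)\rfloor$ dates, $Z$ moves by at most $\epsilon$. These dates span a time $O(h)$. Outside an event of vanishing probability, $Y$ moves by at most $\epsilon$ over every such span. Then $|ha|>\epsilon$ at all these dates, and none of them is $N$. By (13), $\Pi\ge\epsilon^3/(Ch)$, which has probability $O(h)$.

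It follows that $S^N-M^N\to0$ uniformly in probability.

We now use occupation measures, as in Kurtz [17]. Set $(x_n,a_n)=(\overline\sigma,0)$ for $n\notin\{1,\dots,N\}$. Define random probability measures on $[0,1]\times(K\times\mathbb R)^{\mathbb Z}$ by
$$\mathcal L_N=\frac1N\sum_{n=1}^N\delta_{\left(n/N,\ (x_{n+j},a_{n+j})_{j\in\mathbb Z}\right)}.$$
By (13), $\mathbb E\int a_j^2\,d\mathcal L_N\le C$ for each $j$, so the sequence $\mathcal L_N$ is tight. Along a subsequence,
$$(M^N,S^N,\Gamma^N,R^N,\mathcal L_N,\Theta_N)\to(M,M,\Gamma,R,\mathcal L,\Theta)$$
in law. By Skorokhod's representation we may treat this convergence as almost sure. The first marginal of $\mathcal L$ is Lebesgue measure, so $\mathcal L=dt\,\mathcal L_t$.

*Step 3: the limit martingale.* The variables $\xi_n'=(e^{h\xi_n}-1)/h$ are martingale differences. They satisfy
$$|\xi_n'|\le C|\xi_n|,\qquad|\xi_n'-\xi_n-h\xi_n^2/2|\le Ch^2|\xi_n|^3.$$
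Thus $\log M^N+\Gamma^N/2$ differs by at most $Ch\Theta_N$ from the $L^2$-bounded martingale $h\sum_{n\le Nt}\xi_n'$.

Hence both $M$ and $\log M+\Gamma/2$ are martingales in the augmented filtration of $(M,\Gamma,R)$. Itô's formula gives $\Gamma=\langle\log M\rangle$. Clearly $M_0=1$. The law of $M_1$ lies in $\mathcal N$, since each $\varphi_i$ is bounded and continuous on $[e^{-\ell},e^\ell]$.

*Step 4: the limit penalty.* On the sequence space write $\hat\xi=x_0+a_0-a_{-1}$. We have $\int|\hat\xi|^3\,d\mathcal L_N\le C(1+\Theta_N)$. So integrals of continuous functions bounded by $C(1+\hat\xi^2)$ pass to the limit.

Let $f$ be continuous on $[0,1]$, and let $\Psi$ be a bounded continuous function of finitely many coordinates. Shifting the summation index shows that $\int f\Psi\,d\mathcal L$ is unchanged when $\Psi$ is composed with the shift. If $\Psi$ depends only on coordinates with negative index, then
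$$\int f\Psi\hat\xi\,d\mathcal L_N=h^2\sum_nf(n/N)\Psi_n\xi_n'+o(1)$$
in probability, where $\Psi_n$ is bounded and predictable. Here we used (14) and the bound on the number of exceptional dates. The sum on the right has mean zero and variance $O(h^2)$. Therefore $\int f\Psi\hat\xi\,d\mathcal L=0$.

Countably many pairs $(f,\Psi)$ suffice to test these two properties, and $\mathbb E\int a_0^2\,d\mathcal L<\infty$. So, almost surely, $\mathcal L_t$ is the law of a stationary model for almost every $t$. Let $(w_t,r_t)$ be its characteristics.

Since $|\xi_n|\le2\ell/h$, replacing $\xi_n$ by $x_n+a_n-a_{n-1}$ changes $\Gamma^N$ by at most $Ch\Pi$. It follows that
$$\Gamma_t=\int_0^tw_s\,ds,\qquad R_t=\int_0^tr_s\,ds.$$
As derivatives of adapted absolutely continuous processes, $w$ and $r$ have predictable versions. We have obtained a limit model.

For fixed $\kappa$, (5), (13) and the monotonicity of $G$ give
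$$\Pi\ge(1-o(1))\int\frac{\min(a_0^2,\kappa)}{4\Lambda}\,d\mathcal L_N.$$
Letting $N\to\infty$ and then $\kappa\to\infty$, we find
$$\liminf_N\mathbb E\Pi\ge\mathbb E\int\frac{a_0^2}{4\Lambda}\,d\mathcal L\ge\mathbb E\int_0^1J(w_t,r_t)\,dt.$$
Also $\mathbb EF(S^N,R^N)\to\mathbb EF(M,R)$. The upper limit of the prices is therefore at most the value of this limit model, and that value is finite. Together with the lower bound, this proves (1), including attainment. ∎

### Proof of Theorem 1.5

In every limit model, $\mathbb E\int_0^1w_t\,dt=-2\,\mathbb E\log M_1=v$. By Theorem 1.4,
$$P(q)=\max\ \mathbb E\int_0^1\big[q\cdot r_t-J(w_t,r_t)\big]\,dt.$$
Let $q\in\mathcal Q$. Lemma 3.4 gives $P(q)\le c(q)v$, and the choice $r_t=w_t\nabla c(q)$ proves (ii).

Now let $\underline\sigma=0$. Apply Theorem 1.4 with $\overline\sigma=1$ and $F=0$. By Lemma 3.2, it yields a pair $(M,w)$ as in Definition 1.3 with $\mathbb E\int_0^1w_t^2\,dt<\infty$. We keep this pair for all $\overline\sigma\ge1$.

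Where $\sqrt{w_t}\,\|\psi\|\le\overline\sigma$, take $r_t=w_t\nabla c(q)$. Elsewhere use the two-point model with $\sigma=1$. With $C$ independent of $\overline\sigma$, we get
$$P(q)\ge c(q)v-C\,\mathbb E\int_0^1(1+w_t^2)\,1_{\{\sqrt{w_t}\|\psi\|>\overline\sigma\}}\,dt.$$
This proves (i) for $q\in\mathcal Q$.

If $\max Dq=1$, then $tq\in\mathcal Q$ for $0<t<1$, and $c(tq)\to c(q)$ as $t\uparrow1$ by dominated convergence. For each $\overline\sigma$ the function $P$ is finite and convex, hence continuous, and $P(0)\le0$. Continuity gives $P(q)\le c(q)v$. Convexity gives $P(q)\ge P(tq)/t$. Let $\overline\sigma\to\infty$ and then $t\uparrow1$ to complete the proof of (i).

For (iii), choose $\theta$ with $D(\theta)q(\theta)>1$. Let $x_n=\overline\sigma\cos(n\theta+\vartheta)$ with a uniform random phase $\vartheta$. Let $a_n$ be the sinusoid of the same frequency with $a_n-a_{n-1}=-x_n$. This is a stationary model with $w=0$. For it, $q\cdot r$ minus the cost equals
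$$\tfrac12\,\overline\sigma^2\big(q(\theta)-1/D(\theta)\big).$$
At time $t$, mix it in equal proportions with the two-point model with $\sigma=1$ and first characteristic $2w_t$. This gives
$$P(q)\ge\tfrac14\,\overline\sigma^2\big(q(\theta)-1/D(\theta)\big)-C,$$
with $C$ independent of $\overline\sigma$. ∎

### Proof of Theorem 1.6

We first prove the formula for $H$. By homogeneity we may take $w=1$. For $y<1$ and $f>0$,
$$yf-(f-1-\log f)\le-\log(1-y),$$
with equality exactly when $f=1/(1-y)$. Put $y=Dq$, divide by $D$ and integrate. If $f$ has cosine moments $r'$, we obtain
$$q\cdot r'-c(q)\le\int_{\mathbb T}\frac{f-1-\log f}{D},\qquad q\in\mathcal Q,\tag{15}$$
with equality for $f=1/(1-Dq)$.

Consider the moment vectors of those positive continuous even $f$ which equal $1$ near $\theta=0$. They form a convex set, whose closure contains the moment vectors of all finite even measures. By the Carathéodory–Toeplitz theorem [13], that closure contains the open set $\mathcal T$. Hence the convex set itself contains $\mathcal T$.

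For such $f$ the right side of (15) is finite. Apply (15) to the vectors $r'$ obtained by changing one coordinate of $r$ by $\pm\epsilon$, with $\epsilon$ small. This gives
$$q\cdot r-c(q)\le C-\epsilon\max_k|q_k|\qquad\text{on }\mathcal Q.$$
A maximizing sequence therefore has a limit point $q^*$ with $\max Dq^*\le1$. By Fatou's lemma, $q^*\cdot r-c(q^*)$ is at least the supremum over $\mathcal Q$.

Suppose that $\max Dq^*=1$. Then $1/(1-Dq^*)$ is not integrable near a point at which $q^*>0$, and
$$\frac d{dt}\,c(tq^*)=\int_{\mathbb T}\frac{q^*}{1-tDq^*}\to+\infty\qquad(t\uparrow1).$$
So $tq^*\in\mathcal Q$ gives a strictly larger value than $q^*$ for $t$ near $1$, a contradiction.

Thus $q^*\in\mathcal Q$ and $r=\nabla c(q^*)$. This says that $f=1/(1-Dq^*)$ has the moments $r$. By (15), $H(1,r)=q^*\cdot r-c(q^*)$. The rest of (i) is Lemma 3.4.

For (ii), note that $v>0$ by (A). The function $q\mapsto q\cdot r-c(q)v$ is strictly concave on $\mathcal Q$. Take a closed ball in $\mathcal Q$ centred at its maximizer. The functions $q\mapsto q\cdot r-p_N(q\cdot R_N)$ are concave by Theorem 2.1.

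Pointwise convergence of finite concave functions on an open set is locally uniform. By Theorem 1.5, for large $\overline\sigma$ and then large $N$, these functions are therefore larger at the centre of the ball than anywhere on its boundary. Their suprema over $\mathbb R^{m+1}$ are then attained in the ball, and uniform convergence on the ball gives the claim. ∎

### Proof of Corollary 1.7

Let $q\in\mathcal Q$ have $q_0=\lambda$. Integrate (9) over the circle. Since $B$ has at most $k$ coefficients and their sum is $2c$,
$$\lambda=c-\Lambda\sum_{j<k}B_j^2\le c-\frac{4\Lambda c^2}{k}.\tag{16}$$
Hence $16\Lambda\lambda\le k$. Applying this to $tq$ and letting $t\uparrow1$, we reach the same conclusion whenever $\max Dq\le1$. This proves the first assertion.

Suppose that $16\Lambda\lambda<k$. By (16), $c(q)$ is at least the smaller root $c_*$ of $\lambda=c-4\Lambda c^2/k$, which is the number in the statement. Equality forces $B_j=2c_*/k$ for all $j<k$, that is,
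$$A(z)=1-t(1-z^k),\qquad t=4\Lambda c_*/k<1/2.$$
Conversely, this polynomial has no zeros in the closed unit disc, and
$$1-|A|^2=t(1-t)|1-z^k|^2=\frac{4\Lambda\lambda}{k}\,|1-z^k|^2.$$
By (3), it corresponds to
$$q(\theta)=\frac{\lambda\,|1-z^k|^2}{k\,|1-z|^2}=\lambda+2\lambda\sum_{j=1}^{k-1}\Big(1-\frac jk\Big)\cos j\theta.$$
This $q$ lies in $\mathcal Q$, and $c(q)=c_*$ by (8). ∎

We finish with the hedge. It does not use the values of the volatility bounds.

**Proposition 4.1.** *Let $q\in\mathcal Q$ and $c=c(q)$. Suppose that $2(S_N-1-\log S_N)-v$ is one of the traded options. Hold $c$ units of it and*
$$\gamma_{n+1}=\frac{2c+\sum_jU_jX_{n-j}}{S_n}-2c$$
*shares, where $X_n=0$ for $n\le0$. From the capital $cv$ this strategy produces $V_N=q\cdot R_N+o(1)$, uniformly over all paths.*

*Proof.* Define $u_n$ and $b_n$ by (10), with $X$ in place of $x$. The wealth before costs is
$$\sum_{n=1}^N\big[2c(e^{X_n}-1-X_n)+u_{n-1}(e^{X_n}-1)\big]=\sum_{n=1}^N\big[cX_n^2+u_{n-1}X_n\big]+O(h).$$
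The trades are
$$\beta_n=2c+u_n-(2c+u_{n-1})e^{X_n}=b_n+O(h^2).$$
By (B), $g(\beta_n)=\Lambda b_n^2+o(h^2)$ uniformly. Finally, (9) and Parseval's identity give
$$\sum_{n=1}^N\big[cX_n^2+u_{n-1}X_n-\Lambda b_n^2\big]=q\cdot R_N+O(h^2),$$
where the error comes from a bounded number of terms at the two ends. ∎
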